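\documentclass{article}
\usepackage{amsmath}
\usepackage{amsfonts}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\VV}{\mathbb{V}}
\newcommand{\Cl}{\underline{C}}
\newcommand{\Cu}{\overline{C}}
\newcommand{\al}{\underline{a}}
\newcommand{\au}{\overline{a}}

\newtheorem{theorem}{Theorem}[section]
\numberwithin{equation}{section}

\begin{document}

\title{Bounds with Uniform Relative Error\\ for the Bivariate Normal Copula}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We construct nested lower and upper bounds for the bivariate normal copula from univariate normal probabilities. At order $n$ their relative error is at most $1/(n\cdot 32^n)$, for all arguments in $(0,1)$ and all correlations in $(-1,1)$. On the lower half of the diagonal, for positive correlation, the first pair already lies between the bounds of Meyer (2009) and has relative error below $0.35\%$. In that region we also prove the upper bound conjectured by Meyer, and we extend it, together with his optimal constants, to equicorrelated normal copulas of any dimension.
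\end{abstract}

\section{Introduction}

Probabilities of joint default or joint failure are often modelled by the normal copula, and they are usually small. A bound for such a probability is informative only if its relative error is under control.

Building on Willink (2004), Meyer (2009, Theorem 5.2) enclosed the bivariate normal copula between two multiples of a product of univariate normal probabilities, and he determined the best factors. His theorem covers positive correlation and the lower half of the diagonal. It has recently been used by Ullmann (2026) to bound reliability sensitivity indices. Meyer also conjectured a better upper bound on graphical evidence.

We improve his theorem in two ways. First, we remove the restrictions on the arguments and on the sign of the correlation, and we replace the fixed gap between the bounds ($12.5\%$ at correlation $1/2$) by a relative error which decreases geometrically with the number of terms, uniformly in all three variables. Second, we prove his conjecture, and we show that both the theorem and the conjecture have versions for positively equicorrelated vectors of any dimension.

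Section \ref{sec_def} fixes the notation. Section \ref{sec_formulas} contains the formula on which the bivariate bounds rest. The results are stated in Sections \ref{sec_bounds} and \ref{sec_dim}, and the proofs are collected in the appendix. Throughout, $Z$ is a standard normal variable, and $\PP$, $\EE$, $\VV$ stand for probability, mean and variance.

\section{Definitions and basic properties}
\label{sec_def}

Let $\varphi$ and $\Phi$ be the density and the distribution function of $Z$. If $(X,Y)$ is bivariate standard normal with correlation $\varrho\in(-1,1)$, its copula is
\[
C(u,v;\varrho)=\PP\left(X\leq\Phi^{-1}(u),\,Y\leq\Phi^{-1}(v)\right),\qquad u,v\in(0,1).
\]
On the diagonal we will need
\[
\lambda:=\sqrt{\frac{1-\varrho}{1+\varrho}},\qquad g(u;\varrho):=\Phi\left(\lambda\cdot\Phi^{-1}(u)\right).
\]
Mills' ratio and its negative derivative are
\begin{align}
R(y)&:=\frac{\Phi(-y)}{\varphi(y)}=\int_0^\infty e^{-ys-s^2/2}\;ds,\label{eq_R}\\
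m(y)&:=1-yR(y)=\int_0^\infty s\,e^{-ys-s^2/2}\;ds.\label{eq_m}
\end{align}
In particular, $m$ is positive and decreasing on $\RR$. Inserting $e^{-s^2/2}=\EE\cos(sZ)$ into (\ref{eq_R}) gives the classical representations
\begin{equation}
yR(y)=\EE\,\frac{y^2}{y^2+Z^2},\qquad m(y)=\EE\,\frac{Z^2}{y^2+Z^2},\qquad y\geq0.
\label{eq_stieltjes}
\end{equation}

\section{Formulas}
\label{sec_formulas}

Fix $u,v\in(0,1)$ and $\varrho\in(-1,1)$, and put $h:=-\Phi^{-1}(u)$, $k:=-\Phi^{-1}(v)$. Choose $r\geq0$ and angles $\alpha$, $\beta$ with
\begin{equation}
r\sin\alpha=-h,\qquad r\cos\alpha=\frac{k-\varrho h}{\sqrt{1-\varrho^2}},\qquad \beta=\alpha+\frac{\pi}{2}+\arcsin(\varrho).
\label{eq_angles}
\end{equation}
Then $r\sin\beta=k$. The copula is the Gaussian measure of a wedge, and polar coordinates around its vertex give
\begin{equation}
C(u,v;\varrho)=\int_\alpha^\beta w(t)\;dt,\qquad w(t):=\frac{e^{-r^2/2}}{2\pi}\,m(r\cos t).
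\label{eq_polar}
\end{equation}
This approach is well known, cf.\ Ruben (1961) and Divgi (1979). For large $r$, however, $w$ varies over many orders of magnitude. We therefore split off a part which can be integrated exactly. Define
\[
\tau(t):=\frac{1}{\max(\cos^2t,\sin^2t)}\in[1,2],\qquad
f(s):=\frac{e^{-r^2/2}}{2\pi}\,m\left(\frac{r}{\sqrt{s}}\right),
\]
and $S:=\Phi(-r/\sqrt2)^2$. Let $D$ be the function on $\RR$ which vanishes on $[-\pi/4,\pi/4]$ and satisfies
\begin{equation}
D\left(t+\frac{\pi}{2}\right)=D(t)+\Phi(r\sin t)\,\Phi(-r\cos t)-S.
\label{eq_D}
\end{equation}
We will see that $D$ is a primitive of the nonnegative function $w-f\circ\tau$. Finally, put
\[
j:=\begin{cases}0,&\varrho<-1/2,\\ 1,&|\varrho|\leq1/2,\\ 2,&\varrho>1/2,\end{cases}
\qquad\qquad B:=D(\beta)-D(\alpha)+jS.
\]
Let $J$ be the closed interval with endpoints $\alpha+j\pi/2$ and $\beta$, and let $\sigma$ be the sign of $\beta-\alpha-j\pi/2$. The length $|J|$ equals $\arcsin|\varrho|$ for $|\varrho|\leq1/2$, and $\arccos|\varrho|$ otherwise. Then
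\begin{equation}
C(u,v;\varrho)=B+\sigma I,\qquad I:=\int_J f(\tau(t))\;dt,
\label{eq_main}
\end{equation}
and
\begin{equation}
0\leq I\leq C(u,v;\varrho).
\label{eq_dominated}
\end{equation}
Both statements are proved in Section \ref{proof_formula}.

The term $B$ is explicit. By (\ref{eq_angles}) and (\ref{eq_D}), it is a polynomial of degree at most two in $u$, $v$, $\Phi(-r\cos\alpha)$, $\Phi(-r\cos\beta)$ and $\Phi(-r/\sqrt2)$. The use of right-angled wedges behind (\ref{eq_D}) is familiar from Owen's (1956) relation between $T(h,a)$ and $T(ah,1/a)$. What matters here is (\ref{eq_dominated}): a relative error in $I$ is never amplified in the passage to $C$.

\section{Bounds}
\label{sec_bounds}

For $0<\varrho<1$ and $0<u\leq1/2$, Theorem 5.2 of Meyer (2009) states that
\begin{equation}
1+\frac2\pi\arcsin(\varrho)\leq\frac{C(u,u;\varrho)}{u\cdot g(u;\varrho)}\leq1+\varrho,
\label{eq_meyer}
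\end{equation}
with constants that cannot be improved. The upper bound goes back to Willink (2004), who also gives bounds off the diagonal. General arguments can be reduced to the situation of (\ref{eq_meyer}), but the reduction involves subtractions and controls only the absolute error. For this reason the algorithm of Meyer (2013) aims at absolute accuracy. The truncation bounds for the series of Komelj (2023) concern the absolute error as well. We are not aware of earlier bounds with a small relative error guaranteed on the whole parameter range.

Let $\varrho\neq0$, and let $\mu$ be the image under $\tau$ of Lebesgue measure on $J$. Its support is an interval $[a,b]\subseteq[1,2]$ with $a<b$, and $I=\mu(f):=\int f\,d\mu$. The moments of $\mu$ are elementary: where $|t-i\pi/2|\leq\pi/4$ for an integer $i$, the substitution $x=\tan(t-i\pi/2)$ turns $\tau^l\,dt$ into $(1+x^2)^{l-1}\,dx$.

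For $n\geq1$, denote by $G_n$ the Gauss rule for $\mu$, with $n$ nodes in $(a,b)$, and by $L_n$ the Lobatto rule, with the nodes $a$, $b$ and $n-1$ nodes in $(a,b)$. Both rules have positive weights and integrate polynomials of degree at most $2n-1$ exactly, cf.\ Gautschi (2004). With $\bar s:=|J|^{-1}\int_J\tau(t)\,dt$, the first two are
\begin{equation}
G_1(f)=|J|\cdot f(\bar s),\qquad
L_1(f)=|J|\cdot\frac{(b-\bar s)f(a)+(\bar s-a)f(b)}{b-a}.
\label{eq_first}
\end{equation}
We define $\Cl_n$ and $\Cu_n$ as the smaller and the larger of the two numbers
\[
B+\sigma\,G_n(f),\qquad B+\sigma\,L_n(f).
\]
For $\varrho=0$ we put $\Cl_n=\Cu_n=B$. Given $u$, $v$ and their normal quantiles, each of these numbers requires at most $n+4$ evaluations of $\Phi$.

\begin{theorem}
\label{thm_all}
Let $u,v\in(0,1)$ and $\varrho\in(-1,1)$. Then
\[
\Cl_1\leq\Cl_2\leq\dots\leq C(u,v;\varrho)\leq\dots\leq\Cu_2\leq\Cu_1,
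\]
and for every $n\geq1$,
\begin{equation}
1-\frac{1}{n\cdot32^n}\leq\frac{\Cl_n}{C(u,v;\varrho)}\leq\frac{\Cu_n}{C(u,v;\varrho)}\leq1+\frac{1}{n\cdot32^n}.
\label{eq_rel}
\end{equation}
The bounds are exact for $\varrho=0$ and for $u=v=1/2$. Their relative errors tend to zero as $\varrho$ tends to $-1$, $0$ or $1$, uniformly in $u,v$, and as $\min(u,v)\to0$, uniformly in $\varrho$.
\end{theorem}

Thus the relative error is below $5\cdot10^{-4}$ for $n=2$ and below $10^{-16}$ for $n=10$, however small the probability is. (These statements refer to exact arithmetic.)

The proof is given in Section \ref{proof_all}. That Gauss and Lobatto rules enclose the integral of a function with derivatives of alternating sign is classical, cf.\ Golub and Meurant (2010). Jensen's inequality and quadrature rules have been used to bound the univariate normal tail by de Abreu (2009). The uniformity in (\ref{eq_rel}) is due to (\ref{eq_dominated}) and to the fact that $\tau$ stays in $[1,2]$.

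In the region covered by (\ref{eq_meyer}), the ingredients of (\ref{eq_first}) take the form shown in Table \ref{table_diag}, with $r=h\sqrt{2/(1+\varrho)}$. Nodes and weights then depend on $\varrho$ only, and the error is smaller.

\begin{table}[htbp]
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{ccc}
\hline
 & $0<\varrho\leq1/2$ & $1/2<\varrho<1$\\
\hline
$B$ & $2u\cdot g(u;\varrho)-S$ & $2u\cdot g(u;\varrho)$\\
$\sigma$ & $+1$ & $-1$\\
$[a,b]$ & $[2/(1+\varrho),\,2]$ & $[1,\,2/(1+\varrho)]$\\
$|J|$ & $\arcsin(\varrho)$ & $\arccos(\varrho)$\\
$|J|\cdot\bar s$ & $2(1-\lambda)$ & $2\lambda$\\
\hline
\end{tabular}
\end{center}
\caption{The case $u=v\leq1/2$, $\varrho>0$}
\label{table_diag}
\end{table}

\begin{theorem}
\label{thm_diag}
Let $0<\varrho<1$, $0<u=v\leq1/2$ and $n\geq1$. Then
\[
u\cdot g(u;\varrho)\cdot\left(1+\frac2\pi\arcsin(\varrho)\right)\leq\Cl_n\leq\Cu_n\leq u\cdot g(u;\varrho)\cdot(1+\varrho),
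\]
and the relative errors of $\Cl_n$ and $\Cu_n$ are at most $1/(3n\cdot97^n)$.
\end{theorem}

The proof is given in Section \ref{proof_diag}. In particular, the closed-form bounds $\Cl_1$, $\Cu_1$ are nowhere worse than (\ref{eq_meyer}), and each is within $0.35\%$ of the true value. For $u=\Phi(-1)$ and $\varrho=1/2$, say, (\ref{eq_meyer}) gives $0.0596<C<0.0671$, whereas (\ref{eq_first}) gives $0.0624<C<0.0626$.

Theorem \ref{thm_all} also applies to the skew-normal distribution with density $2\varphi(x)\Phi(\xi x)$. With $\varrho=-\xi/\sqrt{1+\xi^2}$, its lower and upper tail probabilities are $2C(\Phi(x),\frac12;\varrho)$ and $2C(\Phi(-x),\frac12;-\varrho)$, cf.\ Section 7.1 of Meyer (2009). Hence both are enclosed with the relative error (\ref{eq_rel}), for all real $x$ and $\xi$.

\section{Meyer's conjecture and higher dimensions}
\label{sec_dim}

At the end of his Section 5, Meyer (2009) conjectured that for $0<\varrho<1$ and $0<u\leq1/2$ one may interpolate linearly between the two constants in (\ref{eq_meyer}):
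\begin{equation}
C(u,u;\varrho)\leq u\cdot g(u;\varrho)\cdot\left(1+\varrho+\left(\frac4\pi\arcsin(\varrho)-2\varrho\right)u\right).
\label{eq_conj}
\end{equation}
We have found no proof in the literature. The inequality turns out to be the first case of a statement valid in every dimension.

Let $X_1,\dots,X_d$ be jointly standard normal with common correlation $\varrho\in(0,1)$, and let
\[
C_d(u;\varrho):=\PP\left(\max_i X_i\leq\Phi^{-1}(u)\right)
\]
be the diagonal of their copula. The role of $u\cdot g(u;\varrho)$ is taken by
\[
\Pi_d(u;\varrho):=\prod_{i=1}^d\Phi\left(c_i\,\Phi^{-1}(u)\right),\qquad
c_i:=\sqrt{\frac{1-\varrho}{(1+(i-2)\varrho)(1+(i-1)\varrho)}},
\]
where $c_1=1$ and $c_2=\lambda$. The two constants become
\[
\al_d(\varrho):=2^d\,C_d\left(\tfrac12;\varrho\right),\qquad
\au_d(\varrho):=\prod_{i=0}^{d-1}\frac{1+(d-1)\varrho}{1+i\varrho}.
\]

\begin{theorem}
\label{thm_dim}
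Let $d\geq2$ and $0<\varrho<1$, and put $A_d(u):=C_d(u;\varrho)/\Pi_d(u;\varrho)$. Then $A_d(u)\to\au_d$ as $u\to0^+$, and both
\[
A_d(u)\qquad\text{and}\qquad\frac{\au_d-A_d(u)}{u}
\]
are strictly decreasing on $(0,1/2]$. Consequently, for $0<u\leq1/2$,
\begin{equation}
\al_d\leq\frac{C_d(u;\varrho)}{\Pi_d(u;\varrho)}\leq\au_d-2\left(\au_d-\al_d\right)u,
\label{eq_dim}
\end{equation}
with equality only for $u=1/2$. On this interval, $\al_d$ and $\au_d$ are the best constant bounds for $A_d$, and the right hand side of (\ref{eq_dim}) is the smallest affine upper bound. For $d=2$ this proves (\ref{eq_conj}).
\end{theorem}

The proof is given in Section \ref{proof_dim}. For $d=3$ both constants are again elementary, namely $\al_3=1+\frac6\pi\arcsin(\varrho)$ and $\au_3=(1+2\varrho)^2/(1+\varrho)$.

\appendix
\section{Proofs}

\subsection{Proof of (\ref{eq_polar}), (\ref{eq_main}) and (\ref{eq_dominated})}
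\label{proof_formula}

Consider the wedge
\[
\{(r,0)+s(\cos t,\sin t):\ s\geq0,\ \alpha\leq t\leq\beta\}.
\]
Its inner unit normals are $(-\sin\alpha,\cos\alpha)$ and $(\sin\beta,-\cos\beta)$. Their scalar product is $-\cos(\beta-\alpha)=\varrho$, and their scalar products with the vertex are $h$ and $k$. The standard Gaussian measure of the wedge is therefore $\PP(X\geq h,Y\geq k)=C(u,v;\varrho)$. Integration over $s$, using (\ref{eq_m}), gives (\ref{eq_polar}). The same computation for a right angle gives
\begin{equation}
\int_t^{t+\pi/2}w=\Phi(r\sin t)\,\Phi(-r\cos t).
\label{eq_quadrant}
\end{equation}

The function $f\circ\tau$ has period $\pi/2$ and coincides with $w$ on $[-\pi/4,\pi/4]$. By (\ref{eq_quadrant}) with $t=-\pi/4$, its integral over any period is $S$. Hence $\int_0^t(w-f\circ\tau)$ vanishes on $[-\pi/4,\pi/4]$ and satisfies (\ref{eq_D}), so it equals $D(t)$. Since $m$ is decreasing and $\cos t\leq\tau(t)^{-1/2}$, the integrand is nonnegative; it is also even. Thus $D$ is nondecreasing and odd, and
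\begin{equation}
C(u,v;\varrho)=D(\beta)-D(\alpha)+\int_\alpha^\beta f\circ\tau\geq\int_\alpha^\beta f\circ\tau.
\label{eq_fold}
\end{equation}
Splitting off $j$ periods from the integral yields (\ref{eq_main}).

If $\sigma\geq0$, then $J\subseteq[\alpha,\beta]$, and (\ref{eq_dominated}) follows from (\ref{eq_fold}). If $\sigma<0$, there are two cases. Either $-1/2\leq\varrho<0$, where $|J|\leq\pi/6$ and $\beta-\alpha\geq\pi/3$, or $\varrho>1/2$, where $|J|\leq\pi/3$ and $\beta-\alpha\geq2\pi/3$. In both cases $2|J|\leq\beta-\alpha$. By (\ref{eq_stieltjes}),
\begin{equation}
f(s)=\frac{e^{-r^2/2}}{2\pi}\,\EE f_{r^2/Z^2}(s),\qquad f_p(s):=\frac{s}{s+p}.
\label{eq_mix}
\end{equation}
Hence $f(1)\leq f\leq2f(1)$ on $[1,2]$, and
\[
I\leq2|J|\,f(1)\leq(\beta-\alpha)f(1)\leq C(u,v;\varrho).
\]

\subsection{Proof of Theorem \ref{thm_all}}
\label{proof_all}

If $\varrho=0$, then $I=0$. If $u=v=1/2$, then $r=0$ and $f$ is constant. In both cases the bounds are exact, so we assume $\varrho\neq0$ and $r>0$. In view of (\ref{eq_mix}) we first study $f_p=1-p/(s+p)$ for fixed $p>0$.

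Let $\mathcal{P}_n$ be the set of real polynomials $q$ of degree at most $n$ with $q(-p)=1$. For $q\in\mathcal{P}_n$, the function $(1-q^2)/(s+p)$ is a polynomial of degree at most $2n-1$. Therefore
\[
G_n(f_p)-\mu(f_p)=\mu\left(\frac{pq^2}{s+p}\right)-G_n\left(\frac{pq^2}{s+p}\right).
\]
The subtracted term is nonnegative, and it is zero if $q$ vanishes at the nodes. It follows that
\begin{equation}
G_n(f_p)-\mu(f_p)=\min_{q\in\mathcal{P}_n}\mu\left(\frac{pq^2}{s+p}\right).
\label{eq_gauss}
\end{equation}
Next, put
\[
\ell(s):=\frac{(s-a)(b-s)}{(p+a)(p+b)},
\]
so that $\ell\geq0$ on $[a,b]$ and $\ell(-p)=-1$. For $q\in\mathcal{P}_{n-1}$, the function $(1+\ell q^2)/(s+p)$ is a polynomial of degree at most $2n-1$, and the same argument gives
\begin{equation}
\mu(f_p)-L_n(f_p)=\min_{q\in\mathcal{P}_{n-1}}\mu\left(\frac{p\,\ell q^2}{s+p}\right).
\label{eq_lobatto}
\end{equation}
Both minima are nonnegative and nonincreasing in $n$. By (\ref{eq_mix}) and (\ref{eq_main}), the bounds enclose $C$ and are nested.

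To estimate the minima we use polynomials of Bernstein--Szeg\H{o} type. Put
\[
\kappa:=\frac{\sqrt b-\sqrt a}{\sqrt b+\sqrt a}\leq3-2\sqrt2,\qquad \nu:=\frac{b-a}{4\kappa},
\]
and substitute
\[
s=\frac{a+b}{2}+\frac{b-a}{4}\left(z+\frac1z\right)=\nu\,(1+\kappa z)\left(1+\frac\kappa z\right).
\]
Define
\[
V_\pm(z):=z^n\left(1+\frac\kappa z\right)\pm z^{-n}(1+\kappa z).
\]
Then $V_+$ and $V_-/(z-1/z)$ are real polynomials in $s$ of degrees $n$ and $n-1$, and $(z-1/z)^2$ is a constant multiple of $(s-a)(b-s)$. For $s\in[a,b]$ we have $|z|=1$, whence
\[
|V_\pm(z)|^2\leq4\,|1+\kappa z|^2=\frac{4s}{\nu}.
\]
The point $s=-p$ corresponds to $z=-1/y$ for some $y\in(0,\kappa)$. There,
\[
p=\nu\left(\frac\kappa y-1\right)(1-\kappa y),\qquad
|V_\pm(-1/y)|=y^{-n}(1-\kappa y)(1\mp\eta),
\]
where
\[
0<\eta:=\frac{y^{2n-1}(\kappa-y)}{1-\kappa y}
\leq\frac{\kappa^{2n}}{2n(1-\kappa^2)}\left(1-\frac1{2n}\right)^{2n-1}
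\leq\frac{\kappa^{2n}}{4n(1-\kappa^2)}.
\]
Since $\kappa^2<0.0295$, we have $\eta<0.0077$.

Normalize the two polynomials to have the value one at $-p$, and use them in (\ref{eq_gauss}) and (\ref{eq_lobatto}). On $[a,b]$ the integrands are then $f_p(s)$ multiplied by
\[
\frac ps\cdot\frac{|V_\pm(z)|^2}{|V_\pm(-1/y)|^2}\leq\frac{4\eta}{(1-\eta)^2}\leq1.05\cdot\frac{\kappa^{2n}}{n}.
\]
The last bound does not depend on $p$ or $s$. Using (\ref{eq_mix}) we conclude that
\begin{equation}
\max\left(\Cu_n-C,\;C-\Cl_n\right)\leq1.05\cdot\frac{\kappa^{2n}}{n}\cdot I.
\label{eq_kappa}
\end{equation}
As $I\leq C$ and $1.05\cdot0.0295<1/32$, this proves (\ref{eq_rel}).

If $\varrho$ tends to $-1$, $0$ or $1$, then $|J|\to0$. Since $\tau$ is Lipschitz continuous, $\kappa\to0$ uniformly in $u,v$, and so does the relative error.

Finally, choose $q=(a-s)/(a+p)$ in (\ref{eq_gauss}) and $q=1$ in (\ref{eq_lobatto}). Both integrands are at most $p^{-2}$, which for $p=r^2/Z^2$ has mean $3/r^4$. On the other hand, $C\geq I\geq|J|f(1)$, and $m(r)\geq1/(r^2+3)$ by (\ref{eq_stieltjes}) and the Cauchy--Schwarz inequality. The relative errors are therefore at most $3(r^2+3)/r^4$. This tends to zero as $\min(u,v)\to0$, because $r\geq\max(|h|,|k|)$.

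\subsection{Proof of Theorem \ref{thm_diag}}
\label{proof_diag}

Write $g=g(u;\varrho)$ and $\varrho=\cos2\theta$ with $0<\theta<\pi/4$. Then $\lambda=\tan\theta$ and $h=r\cos\theta$, and we may take $\beta=-\alpha=\pi/2-\theta$. By (\ref{eq_D}) with $t=-\theta$,
\[
D(\beta)=-D(\alpha)=ug-S.
\]
Moreover, $J=[\theta,\pi/2-\theta]$ for $\varrho\leq1/2$, and $J=[\pi/2-\theta,\pi/2+\theta]$ for $\varrho>1/2$. This gives Table \ref{table_diag}.

We first note that
\begin{equation}
\sin(2\theta)\cdot ug\leq S\leq ug.
\label{eq_S}
\end{equation}
The second inequality says that $D(\beta)\geq0$. The first is trivial for $r=0$. For $r>0$ it is equivalent to $H(r\cos\theta)H(r\sin\theta)\leq H(r/\sqrt2)^2$, where $H(y):=yR(y)$. This holds because $H$ is a positive concave function of $y^2$, by (\ref{eq_stieltjes}).

Let $N$ be any of $G_n$, $L_n$, $\mu$. It is a positive measure on $[a,b]$ with $N(1)=|J|$ and $N(s)=|J|\bar s$. Write $B+\sigma N(f)=2ug-K$, so that $K=S-N(f)$ for $\varrho\leq1/2$ and $K=N(f)$ for $\varrho>1/2$. We claim that
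\begin{equation}
\lambda S\leq K\leq\frac{4\theta}{\pi}\,S.
\label{eq_K}
\end{equation}
Since $\lambda\sin2\theta=1-\varrho$ and $4\theta/\pi=1-\frac2\pi\arcsin(\varrho)$, the first assertion of the theorem follows from (\ref{eq_S}) and (\ref{eq_K}).

To prove the claim, put $e(s):=f(s)/s$. By (\ref{eq_mix}), $f$ is nondecreasing and concave, and $e$ is decreasing and convex. Furthermore,
\begin{equation}
S=2\int_0^{\pi/4}f\left(\frac{1}{\cos^2t}\right)dt=2\int_0^1e(1+x^2)\;dx.
\label{eq_Sint}
\end{equation}
The mean values of the arguments in these two integrals are $4/\pi$ and $4/3$.

\emph{The case $\varrho\leq1/2$.} Here $a\geq4/3>4/\pi$, so Jensen's inequality in (\ref{eq_Sint}) gives $2e(a)\leq S\leq\frac\pi2f(a)$. Consequently
\[
\left(1-\frac{4\theta}{\pi}\right)S\leq f(a)N(1)\leq N(f)\leq e(a)N(s)\leq(1-\lambda)S,
\]
which is (\ref{eq_K}).

\emph{The case $\varrho>1/2$.} Here $\theta<\pi/6$, $\lambda^2<1/3$ and $b<4/3$. For $\delta\geq0$ we have
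\begin{align}
f(1+\delta)-f(1)&\leq2\delta\,(f(2)-f(1)),\label{eq_fd}\\
e(1)-e(1+\delta)&\leq2\delta\,(e(1)-e(2)).\label{eq_ed}
\end{align}
Indeed, for $f=f_p$ both follow from $p+2\leq2(p+1+\delta)$, and (\ref{eq_mix}) gives the general case.

Now $\bar s=\lambda/\theta<2\sqrt3/\pi<9/8$, while $4/\pi>5/4$. Applying Jensen's inequality, then (\ref{eq_fd}), and then the chord bound for the concave function $f$ in (\ref{eq_Sint}), we obtain
\[
\frac{N(f)}{2\theta}\leq f\left(\tfrac98\right)\leq\tfrac34f(1)+\tfrac14f(2)\leq\frac2\pi\,S.
\]
For the other direction, $\theta\geq\lambda-\lambda^3/3$ implies
\[
\frac{N(s^2)}{N(s)}-1\leq\frac{b\,N(s-1)}{N(s)}=b\cdot\frac{\lambda-\theta}{\lambda}\leq\frac4{27}<\frac16.
\]
Applying Jensen's inequality to the measure $s\,dN$, then (\ref{eq_ed}), and then the chord bound for the convex function $e$ in (\ref{eq_Sint}), we obtain
\[
\frac{N(f)}{2\lambda}\geq e\left(\tfrac76\right)\geq\tfrac23e(1)+\tfrac13e(2)\geq\frac S2.
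\]
This completes the proof of (\ref{eq_K}).

For the error estimate we use (\ref{eq_S}) and (\ref{eq_K}) with $N=\mu$.
\begin{itemize}
\item If $\varrho\leq1/2$, then $I\leq(1-1/\sqrt3)S<\frac37S$ and $C\geq S+I$, so that $I\leq0.3\,C$. Also $b/a\leq3/2$, so that $\kappa^{-2}\geq49+20\sqrt6>97$.
\item If $\varrho>1/2$, then $I\leq\frac23S$ and $C\geq2S-I$, so that $I\leq0.5\,C$. Also $b/a\leq4/3$, so that $\kappa^{-2}\geq97+56\sqrt3>193$.
\end{itemize}
In both cases (\ref{eq_kappa}) gives a relative error of at most $1/(3n\cdot97^n)$.

\subsection{Proof of Theorem \ref{thm_dim}}
\label{proof_dim}

We work with $x=-\Phi^{-1}(u)\geq0$, the tail $Q(x):=\Phi(-x)=u$, and the hazard rate $\psi:=\varphi/Q=1/R$. We have
\[
\psi'=\psi\cdot(\psi-x)>0,\qquad 1-\psi'(x)=\VV(Z\,|\,Z>x)>0,\qquad \lim_{x\to\infty}\frac{\psi(x)}{x}=1.
\]
Two facts are needed, for $0<c<1$ and $x\geq0$:
\begin{itemize}
\item[(i)] The ratio $\psi(cx)/\psi(x)$ is strictly decreasing, with limit $c$.
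\item[(ii)] The function $\Delta_c(x):=(\psi(cx)-c\,\psi(x))/\varphi(x)$ is positive and strictly increasing.
\end{itemize}
Fact (i) is known, cf.\ Baricz (2008), and is the basis of Meyer's proof of (\ref{eq_meyer}). It holds because $x\psi'(x)/\psi(x)=x\,m(x)/R(x)$ is the mean of the density proportional to $\exp(-s-s^2/(2x^2))$ on $s>0$. These densities have strictly monotone likelihood ratio, so the mean increases strictly with $x$.

For (ii), put $\chi:=\psi-x\psi'$. From $\chi'=-x\psi''$ and $\psi''=\psi'\cdot(2\psi-x)-\psi$ we get
\[
\left(\frac\chi\varphi\right)'=\frac{x\,(\chi-\psi'')}{\varphi}=\frac{2x\,\psi\cdot(1-\psi')}{\varphi}>0,\qquad x>0.
\]
Since $\chi(0)>0$, the function $\chi/\varphi$ is positive and strictly increasing. The derivative of $\psi(tx)/t$ with respect to $t$ is $-\chi(tx)/t^2$, and therefore
\[
\Delta_c(x)=c\int_c^1\frac{\chi(tx)}{\varphi(tx)}\,e^{(1-t^2)x^2/2}\;\frac{dt}{t^2}.
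\]
This proves (ii).

We will also use the monotone form of l'H\^opital's rule. Suppose that $U$ and $W$ are continuously differentiable and vanish at infinity, that $W'<0$, and that $U'/W'$ is strictly increasing. Then $U/W$ is strictly increasing and has the same limit, because $U(x)/W(x)$ is the mean of $U'/W'$ over $(x,\infty)$ with weight $-W'$.

We proceed by induction on $d$, for all $\varrho$ simultaneously. For $d=1$ we have $A_1=\au_1=1$, so the limit and the monotonicity statements hold in the weak sense, which is all that the induction step requires. Let $d\geq2$, and put
\[
F(x):=C_d(Q(x);\varrho),\qquad W(x):=\prod_{i=1}^dQ(c_ix),\qquad \Psi(x):=\sum_{i=1}^dc_i\,\frac{\psi(c_ix)}{\psi(x)}.
\]
Then $-W'=W\psi\Psi$. Since $0<c_i<1$ for $i\geq2$, fact (i) shows that $\Psi$ decreases strictly to
\[
\sum_{i=1}^dc_i^2=\sum_{i=1}^d\left(\frac{i}{1+(i-1)\varrho}-\frac{i-1}{1+(i-2)\varrho}\right)=\frac{d}{1+(d-1)\varrho}.
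\]
With $\tilde\varrho:=\varrho/(1+\varrho)$ and $\tilde a:=\au_{d-1}(\tilde\varrho)$, the definitions give
\begin{equation}
c_{i+1}(\varrho)=\lambda\,c_i(\tilde\varrho),\qquad \au_d\sum_{i=1}^dc_i^2=d\,\tilde a.
\label{eq_rec}
\end{equation}

By symmetry, $F(x)=\PP(\min_iX_i>x)$. Conditionally on $X_1=x$, the remaining variables have mean $\varrho x$, variance $1-\varrho^2$ and common correlation $\tilde\varrho$. As in Steck and Owen (1962), this yields a recursion, which by (\ref{eq_rec}) can be written as
\[
-F'(x)=d\,\varphi(x)\,C_{d-1}(Q(\lambda x);\tilde\varrho)=d\,W(x)\,\psi(x)\,\tilde A(x).
\]
Here $\tilde A(x)$ denotes $A_{d-1}(Q(\lambda x))$ for the correlation $\tilde\varrho$. By the induction hypothesis, $\tilde A$ is nondecreasing with limit $\tilde a$. Hence $F'/W'=d\tilde A/\Psi$ increases strictly to $\au_d$, and so does $F/W$. This proves the statements on $A_d$.

Next, (\ref{eq_rec}) gives
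\begin{align*}
-(\au_dW-F)'&=W\psi\cdot(\au_d\Psi-d\tilde A)
=W\varphi\cdot\left(\au_d\sum_{i=2}^dc_i\Delta_{c_i}+d\,\frac{\tilde a-\tilde A}{Q}\right),\\
-(WQ)'&=W\varphi\cdot(1+\Psi).
\end{align*}
In the product
\[
\frac{\tilde a-\tilde A(x)}{Q(x)}=\frac{\tilde a-\tilde A(x)}{Q(\lambda x)}\cdot\frac{Q(\lambda x)}{Q(x)},
\]
the first factor is nonnegative and nondecreasing by the induction hypothesis. The second is increasing, its logarithmic derivative being $\psi(x)-\lambda\psi(\lambda x)>0$. Together with (ii) and the monotonicity of $\Psi$, this shows that $(\au_dW-F)'/(WQ)'$ is strictly increasing. Therefore
\[
\frac{\au_dW-F}{WQ}=\frac{\au_d-A_d(u)}{u}
\]
is strictly increasing in $x$, that is, strictly decreasing in $u$.

Comparison with $u=1/2$, where $A_d=\al_d$, gives (\ref{eq_dim}) and the case of equality. The constants are optimal because they are the values of $A_d$ at $1/2$ and in the limit $u\to0^+$. An affine upper bound for $A_d$ must be at least $\au_d$ at $0$ and at least $\al_d$ at $1/2$, so it dominates the right hand side of (\ref{eq_dim}) on the whole interval. Finally, $\Pi_2=u\cdot g(u;\varrho)$, $\au_2=1+\varrho$, and $\al_2=1+\frac2\pi\arcsin(\varrho)$ by (\ref{eq_polar}) with $r=0$. This gives (\ref{eq_conj}).

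\section*{References}

\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}}
\item de Abreu, G.T.F. (2009), Jensen--Cotes upper and lower bounds on the Gaussian $Q$-function and related functions, \emph{IEEE Transactions on Communications} 57, 3328--3338.
\item Baricz, \'A. (2008), Mills' ratio: monotonicity patterns and functional inequalities, \emph{Journal of Mathematical Analysis and Applications} 340, 1362--1370.
\item Divgi, D.R. (1979), Calculation of univariate and bivariate normal probability functions, \emph{Annals of Statistics} 7, 903--910.
\item Gautschi, W. (2004), \emph{Orthogonal Polynomials: Computation and Approximation}, Oxford University Press.
\item Golub, G.H. and Meurant, G. (2010), \emph{Matrices, Moments and Quadrature with Applications}, Princeton University Press.
\item Komelj, J. (2023), The bivariate normal integral via Owen's $T$ function as a modified Euler's arctangent series, \emph{American Journal of Computational Mathematics} 13, 476--504; arXiv:2312.00011.
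\item Meyer, C. (2009), The bivariate normal copula, arXiv:0912.2816.
\item Meyer, C. (2013), Recursive numerical evaluation of the cumulative bivariate normal distribution, \emph{Journal of Statistical Software} 52(10); arXiv:1004.3616.
\item Owen, D.B. (1956), Tables for computing bivariate normal probabilities, \emph{Annals of Mathematical Statistics} 27, 1075--1090.
\item Ruben, H. (1961), Probability content of regions under spherical normal distributions, III: The bivariate normal integral, \emph{Annals of Mathematical Statistics} 32, 171--186.
\item Steck, G.P. and Owen, D.B. (1962), A note on the equicorrelated multivariate normal distribution, \emph{Biometrika} 49, 269--271.
\item Ullmann, E. (2026), Mathematical analysis of variance-based reliability sensitivity indices for affine linear limit-state functions, arXiv:2612.16271.
\item Willink, R. (2004), Bounds on the bivariate normal distribution function, \emph{Communications in Statistics -- Theory and Methods} 33, 2281--2297.
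\end{list}

\end{document}
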